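# Exact Designs with Constant D-efficiency for Steady-state Kalman Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sagnol and Harman compute optimal approximate designs for the steady state of a Kalman filter by semidefinite programming. We ask how much is lost when the design must be exact, that is, when whole sensors are installed once and for all. Let the process be real, of dimension $n$ and controllable from its noise, and let the budget be $k\ge n$ sensors. We prove that every detectable approximate design can be rounded to an exact design that keeps an absolute constant fraction of its $D$-criterion. The constant is independent of the dimension, the dynamics and the sensors. This extends a theorem of Nikolov and of Singh and Xie on regression models, with an unspecified constant in place of their $1/e$. The statement is false for $k=n-1$, for rounding rules that ignore the dynamics, and for complex systems, where the efficiency can fall below $\sqrt{8/n}$.

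## 1 Introduction

Let a state $x_t\in\mathbb R^n$ evolve according to
$$x_t=Fx_{t-1}+L\nu_t, \tag{1}$$
where $(\nu_t)$ is standard Gaussian white noise. Only $LL^T$ matters, so we take $L$ to be $n\times n$. There are $s$ types of sensors. At every time step, a sensor of type $i$ returns the vector $H_ix_t$ plus independent standard Gaussian noise.

A *design* $w\in\mathbb R^s_+$ specifies the amount of each type and has information $M(w)=\sum_i w_iH_i^TH_i$ per time step. It is *detectable* if the sensors with $w_i>0$ make the system detectable. The information matrix of the Kalman filter then converges, when $(F,L)$ is controllable, to the positive definite solution $M_\infty(w)$ of
$$X=(FX^{-1}F^T+LL^T)^{-1}+M(w). \tag{2}$$
Sagnol and Harman [15] showed that $\Phi_D(M_\infty(w))=\det M_\infty(w)^{1/n}$ can be maximized under a budget $\sum_iw_i\le k$ by semidefinite programming.

Their optimum is an *approximate* design, since its weights are real numbers. If sensors are indivisible, one needs an *exact* design $z\in\mathbb Z_+^s$. In linear regression with $k\ge n$, integrality costs at most a factor $e$ in the $D$-criterion [12, 16]. This paper asks whether a constant factor survives arbitrary dynamics.

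There is reason to doubt it. In regression, a scalar sensor enters the determinant with degree one. In a filter, its past measurements can govern all $n$ eigenvalues of $M_\infty$. The approximate optimum may then give this sensor half of the budget, while an exact design needs its other $n-1$ sensors just to be detectable. For complex systems this does happen, and the loss is at least of order $\sqrt n$ (Proposition 3.7).

Our main result (Theorem 3.5) is that the loss is bounded by an absolute constant for every real controllable system and every $k\ge n$. The proof uses reality at one point: the frequencies at which the sensors are indispensable can all be chosen in the upper half-plane.

**Related Work** The regression bound is due to Nikolov [12] for $k=n$ and to Singh and Xie [16] for $k\ge n$. It rests on the Cauchy–Binet formula, and no argument that is equally valid over $\mathbb C$ can prove our theorem.

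The closest result that covers filters is that of Allen-Zhu, Li, Singh and Wang [1]. For scalar sensors, they round $w$ so that $M(z)$ dominates a multiple of $M(w)$. This gives efficiency $1-O(\epsilon)$ in our problem when $k\ge5n/\epsilon^2$, and their earlier version gives a constant when $k>2n$. Random sampling is analyzed in [5]. Rounding rules of this kind do not look at $(F,L)$, and every such rule loses a factor of order $n$ at $k=n$ (Proposition 3.7).

Steady-state sensor selection is NP-hard and lacks submodularity [19]. For the trace criterion and unrestricted budgets, it has no constant-factor approximation unless P = NP [18]. The greedy guarantees of [6] depend on the system parameters; see also the survey [3].

Our proof borrows exchange steps from Fedorov [7], backward elimination as in [2], and the barrier method of Batson, Spielman and Srivastava [4]. It also uses Matsaev's estimate for triangular matrices [9] and the corona theorem [14, 17]. Proposition 3.3(i) adapts the error bound for balanced truncation [8].

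**Notation** We write $\preceq$ for the Löwner order, $\sigma_1(Y)\ge\sigma_2(Y)\ge\dots$ for singular values, and $\|Y\|_1$, $\|Y\|_F$ for the nuclear and Frobenius norms. The transpose $Y^T$ never involves conjugation. A matrix is *accretive* if $Y+Y^*\succeq0$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $N(Y,\lambda)$ be the number of singular values of $Y$ larger than $\lambda$. We use freely that $N(Y,\lambda)\le\min(\|Y\|_1/\lambda,\|Y\|_F^2/\lambda^2)$. We also use that $N(Y+Z,a+b)$ and $N(YZ,ab)$ are both at most $N(Y,a)+N(Z,b)$ [10, §3.3].

## 2 Exact designs in a filtering context

We assume throughout that

- **A1.** The matrices $F,L,H_i$ are real, and $(F,L)$ is controllable.
- **A2.** The budget $k\ge n$ is an integer, and $w$ is a detectable design with $\sum_iw_i\le k$.

Under A1, Equation (2) has a positive definite solution exactly when the design is detectable, and the solution is unique [15, Lemma 2.1].

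Split type $i$ into $\lceil w_i\rceil$ *units*. Each such unit $j$ has the matrix $M_j=H_i^TH_i$ and the weight $u_j=w_i/\lceil w_i\rceil\le1$. Let $\mathcal U$ be the set of all units. Fix $\varepsilon>0$, which will eventually tend to zero, and put
$$M_S=\varepsilon I+\sum_{j\in S}M_j\quad(S\subseteq\mathcal U),\qquad M_u=\varepsilon I+\sum_{j\in\mathcal U}u_jM_j .$$
Let $\Sigma_S$ be the inverse of the solution of (2) with $M_S$ in place of $M(w)$, and let $\psi(S)=\log\det\Sigma_S$. Define $\psi(u)$ in the same way. Our aim is a set with $|S|\le k$ and $\psi(S)\le\psi(u)+Cn$.

For a horizon $h\ge n$, an input $\nu=(\nu_1,\dots,\nu_h)$ determines a trajectory of (1) with $x_0=0$. Write $x_h=E\nu$ and
$$\nu^TQ_S\nu=\sum_{t=1}^h\big(|\nu_t|^2+x_t^TM_Sx_t\big).$$
The matrix $EQ_S^{-1}E^T$ is the error covariance at time $h$ of the filter started from a known state. Hence [11]
$$\Sigma_S=\lim_{h\to\infty}EQ_S^{-1}E^T. \tag{3}$$
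The same formula holds for any detectable design. It shows that the solution of (2) is monotone in the information per time step.

Let $\ell_j=\lambda_{\max}(M_S^{-1}M_j)$. For $j\in S$, let $\delta_j$ be the largest number such that $Q_{S-j}\succeq\delta_jQ_S$ for all horizons. We call $\rho(S)=\sum_{j\in S}\delta_j$ the *redundancy* of $S$. For $j\in S$ we have $\delta_j\ge1-\ell_j>0$, and $\sum_{j\in S}\ell_j\le n$. Thus
$$\rho(S)\ge\sum_{j\in S}(1-\ell_j)\ge|S|-n. \tag{4}$$

**Lemma 2.1.** *For every $S\subseteq\mathcal U$,*
$$\sum_{j\in S}\delta_j\big(\psi(S-j)-\psi(S)\big)\le n,\qquad \sum_{j\in S}(1-\ell_j)\log\frac{\det M_S}{\det M_{S-j}}\le n,$$
$$\psi(S)-\psi(u)\le\sum_{j\notin S}u_j(1+\ell_j)\big(\psi(S)-\psi(S+j)\big).$$

The proof is in the Appendix. By (4), some unit can be deleted at a cost of at most $n/(|S|-n)$ when $|S|>n$. These costs add up to order $n\log n$ as $|S|$ descends to $n$. We remove the logarithm with the help of one more matrix.

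For a given $S$, put
$$R=M_S^{-1},\quad P=F\Sigma_SF^T+LL^T,\quad A=FR(P+R)^{-1},\quad B=(I-A)(I+A)^{-1}.$$
Here $P\succ0$ is the prediction covariance, and the closed-loop matrix $A$ has spectral radius less than one [11]. Define
$$\mathcal Q=\frac12\binom{F-I}{F+I}R\binom{F-I}{F+I}^T+\frac12\binom LL\binom LL^T,\qquad \mathcal J(P)=\begin{pmatrix}0&P\\P&0\end{pmatrix}.$$
Let $R_-$ and $R_+$ be the first and second diagonal blocks of $\mathcal Q$. The Riccati equation reads $FRF^T+LL^T=P+A(P+R)A^T$. Together with $FR=A(P+R)$, it gives
$$R_+=\tfrac12(I+A)(P+R)(I+A)^T,\qquad \mathcal Q=\binom{-B}{I}R_+\binom{-B}{I}^T+\mathcal J(P). \tag{5}$$
In particular, $R_-=BR_+B^T$. Set
$$\Psi_S=R_+^{1/2}P^{-1}BR_+^{1/2}.$$

The squared singular values of $\Psi_S$ are the eigenvalues of $P^{-1}R_-P^{-1}R_+$, so they do not depend on the state coordinates. Moreover,
$$\det P=\frac{\sqrt{\det R_+\det R_-}}{|\det\Psi_S|}.$$
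The numerator behaves like a regression criterion. The additional loss that the dynamics can cause is therefore stored in the large singular values of $\Psi_S$.

## 3 Rounding with constant efficiency

The main theorem follows from four propositions. The first three are proved in the Appendix. The fourth, which uses that the system is real, is proved at the end of this section.

We first reduce the number of units to $O(k)$.

**Proposition 3.1.** *There is a set $S_0\subseteq\mathcal U$ with $|S_0|\le n+4k$ and $\psi(S_0)\le\psi(u)+en$.*

Such a set can be thinned further while keeping control of its static information.

**Proposition 3.2.** *Let $|S_0|\le9n$, and let $r$ be an integer with $3\le r\le3n$. There is a set $S\subseteq S_0$ with*
$$|S|\le n+r,\qquad M_{S_0}\preceq(16n/r)^8M_S,\qquad \det M_{S_0}\le e^{Cn}\det M_S .$$

Next we compare the matrices $\Psi$ of two nested sets.

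**Proposition 3.3.** *Let $S'\subseteq S$, $\Delta=\psi(S')-\psi(S)$ and $\lambda\ge1$. Then*

(i) $N(\Psi_S,2\lambda)\le N(\Psi_{S'},\lambda)+4\lambda\sqrt{n\Delta}$.

*If $M_S\preceq\kappa M_{S'}$, then also, for every integer $0\le p\le n$,*

(ii) $N(\Psi_S,2\kappa\lambda^6)\le2N(\Psi_{S'},\lambda)+13n/\lambda$;

(iii) $\displaystyle\Delta\le Cn+2\log\frac{\det M_S}{\det M_{S'}}+p\log\kappa+\sum_{j>p}\log\sigma_j(\Psi_S)$.

Finally, if at least $n$ units remain and almost none of them is redundant, then $\Psi_S$ has few large singular values.

**Proposition 3.4.** *Let $0<\theta\le1$, $|S|\ge n$ and $\rho(S)\le\theta^3n$. Then $N(\Psi_S,4/\theta)\le C\theta n$.*

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Under A1 and A2, there is a detectable exact design $z\in\mathbb Z^s_+$ such that*
$$\sum_iz_i\le k,\qquad z_i\le\lceil w_i\rceil\ \text{ for all } i,\qquad \Phi_D(M_\infty(z))\ge c\,\Phi_D(M_\infty(w)).$$

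*Proof.* By *elimination* we mean repeatedly deleting the unit whose removal increases $\psi$ least, until at most $k$ units remain. By Lemma 2.1 and (4), such a deletion from a set $S$ costs at most
$$n/\rho(S)\le n/(|S|-n). \tag{6}$$
We argue in four steps.

**1. Choice of the set.** Take $S_0$ from Proposition 3.1. If $k\ge2n$, elimination from $S_0$ makes at most $4k$ deletions, each of cost at most $2n/k$, and we go to Step 4. So assume $k<2n$, which gives $|S_0|\le9n$.

For $i\ge1$, let $S_i\subseteq S_0$ be given by Proposition 3.2 with $r_i=\max(3,\lfloor2^{-7i}n\rfloor)$. Since $r_i\ge2^{-7i-1}n$, we have $M_{S_0}\preceq2^{96i}M_{S_i}$. Call $i$ *good* if elimination from $S_i$ costs at most $3n$ in total. It makes at most $r_i$ deletions, so by (6), $i$ is good as soon as $r_i=3$. Let $i^*$ be the smallest good index.

**2. What the earlier indices tell us.** Let $1\le i<i^*$ and $\theta=2^{-i}$, so that $r_i\le\theta^7n$. Some deletion in the elimination from $S_i$ costs more than $\theta^{-3}$, since otherwise $i$ would be good. Let $S'$ be the set just before the first such deletion. By (6),
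$$|S'|>n,\qquad\rho(S')\le\theta^3n,\qquad\psi(S')-\psi(S_i)\le\theta^4n .$$
Proposition 3.4 gives $N(\Psi_{S'},4/\theta)\le C\theta n$. Proposition 3.3(i) then gives $N(\Psi_{S_i},8/\theta)\le C\theta n$. Applying Proposition 3.3(ii) to $S_i\subseteq S_0$ with $\lambda=8/\theta$, we obtain
$$N(\Psi_{S_0},2^{121i})\le C2^{-i}n\qquad(0\le i<i^*). \tag{7}$$
The case $i=0$ is trivial.

**3. The cost of thinning.** Let $p=N(\Psi_{S_0},2^{121(i^*-1)})$. By (7),
$$p\log2^{96i^*}\le Cn,\qquad\sum_{j>p}\log\sigma_j(\Psi_{S_0})\le121\log2\sum_{0\le i<i^*}N(\Psi_{S_0},2^{121i})\le Cn .$$
Proposition 3.3(iii) and the determinant bound of Proposition 3.2 now give $\psi(S_{i^*})\le\psi(S_0)+Cn$. Elimination from $S_{i^*}$ adds at most $3n$.

**4. Removal of $\varepsilon$.** For each $\varepsilon>0$ we have found a set $S$ with $|S|\le k$ and
$$\det\Sigma_S^{-1}\ge e^{-Cn}e^{-\psi(u)}\ge e^{-Cn}\det M_\infty(w).$$
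One set $S$ occurs along a sequence $\varepsilon\downarrow0$. Let $z$ count its units by type. The matrices $\Sigma_S^{-1}$ decrease to a limit that satisfies the same determinant bound. This limit is positive definite and solves (2) for $z$. Hence $z$ is detectable, and the limit is $M_\infty(z)$. $\square$

**Remark 3.6.** If $w\in[0,1]^s$, then $z\in\{0,1\}^s$, so the theorem covers sensor selection without repetition. The construction is deterministic and solves a number of Riccati equations polynomial in $|\mathcal U|$ and $n$. Since there are finitely many subsets, its output satisfies the theorem for every sufficiently small $\varepsilon$. We make no claim about bit complexity. The constant $c$ from the proof is very small, and we do not know whether $c=1/e$ is admissible.

The following examples mark the limits of the theorem.

**Proposition 3.7.** *Let $s=n\ge2$, and let sensor $i$ measure the $i$th coordinate of the state.*

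(a) *For $k=n-1$, there is a real controllable system with a detectable approximate design but no detectable exact one.*

(b) *For $k=n$, a rounding rule that does not depend on $(F,L)$ cannot guarantee a $D$-efficiency above $4/(n+3)$.*

(c) *For $k=n$, there is a controllable complex system, with adjoints replacing transposes in (2), for which every detectable exact design has $D$-efficiency below $\sqrt{8/n}$.*

**Proof of Proposition 3.4.** We need two classical tools. The first is the corona theorem with a dimension-free bound ([14]; [17, Theorem 0.1]):

> If $f$ is an analytic column vector on the unit disc with $0<\eta\le|f|\le1$, then there is an analytic row vector $\phi$ with $\phi f=1$ and $|\phi|\le C\eta^{-3}$.

The second is Matsaev's estimate [9], whose short proof we include. We write $\operatorname{triu}(J)$ for the upper triangular part of $J$.

**Lemma 3.8.** *If $U$ is upper triangular and accretive with real diagonal, then $N(U,\lambda)\le3\operatorname{tr}U/\lambda$. For every complex square matrix $J$, we have $N(\operatorname{triu}(J),\lambda)\le C\|J\|_1/\lambda$.*

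*Proof.* Accretivity gives
$$2^{N(U,\lambda)}\le\det(I+U^*U/\lambda^2)\le|\det(I+U/\lambda)|^2\le e^{2\operatorname{tr}U/\lambda}.$$
For $J\succeq0$, apply this to $\operatorname{triu}(J)-\frac12\operatorname{diag}(J)$. A general $J$ is a combination, with coefficients $\pm1,\pm\mathrm i$, of four positive semidefinite matrices of trace at most $\|J\|_1$. $\square$

Choose coordinates with $P=I$, and put $d=\theta^3n$.

*The units are nearly of rank one and orthogonal.* Let $\hat M_j=R^{1/2}M_jR^{1/2}$, and let $e_j$ be a real unit eigenvector for its largest eigenvalue $\ell_j$. We have $\sum_{j\in S}\hat M_j\preceq I$, and $\sum_{j\in S}\ell_j\ge|S|-d\ge n-d$ by (4). Three facts follow.

- $|S|\le n+d\le2n$.
- At most $2d$ of the matrices $\hat M_j$ have a second eigenvalue above $1/2$.
- The matrix $\sum_{j\in S}e_je_j^T$ has at most $2d$ eigenvalues below $1/2$. Indeed, it dominates $\sum\ell_je_je_j^T$, which is at most $I$ and has trace at least $n-d$.

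*Each unit has a critical frequency.* Put $K=[(F-A)R^{1/2},\,L]$ and $\Gamma=(I+R)^{-1/2}$. Using $A=FR(I+R)^{-1}$ and $I=FR(I+R)^{-1}F^T+LL^T$, one checks that
$$\begin{pmatrix}A&K\\-\Gamma&\Gamma[R^{1/2},0]\end{pmatrix} \tag{8}$$
has orthonormal rows. Its transfer function is
$$\mathcal S(\zeta)=\Gamma\big([R^{1/2},0]-(\zeta I-A)^{-1}K\big).$$
It is analytic on $|\zeta|>1$, including $\infty$. Applying (8) to $\big((\zeta I-A)^{-1}Kg,\,g\big)$ shows that $|\mathcal S(\zeta)g|\le|g|$ there.

For $j\in S$, let $g_j=(e_j,0)\in\mathbb R^{2n}$ and $\eta_j=\inf_{|\zeta|>1}|\mathcal S(\zeta)g_j|$. We claim that
$$\eta_j^6\le C\delta_j\quad\text{if the second eigenvalue of $\hat M_j$ is at most }1/2. \tag{9}$$

We may assume $\eta_j>0$. Given a trajectory of horizon $h$, put $\nu_{h+1}=0$ and $a_t=(R^{-1/2}x_t,\nu_{t+1})$ for $0\le t\le h$. Write $a_t=y_tg_j+a_t^\perp$ with $a_t^\perp\perp g_j$. Then
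$$\nu^TQ_S\nu=\sum_t|a_t|^2,\qquad\nu^TQ_{S-j}\nu\ge\tfrac12\sum_t|a_t^\perp|^2 .$$
Since $x_{t+1}=Ax_t+Ka_t$, the causal filter $\mathcal S$ maps $(a_t)$ to zero up to time $h$. The corona theorem, in the variable $1/\zeta$, gives a causal filter $\phi$ with $\phi\,\mathcal Sg_j=1$ and norm at most $C\eta_j^{-3}$. Hence $y=-\phi\,\mathcal Sa^\perp$ up to time $h$, and
$$\sum_ty_t^2\le C\eta_j^{-6}\sum_t|a_t^\perp|^2.$$
This proves (9).

By (9) and Hölder's inequality, $\sum_j\eta_j^2\le2d+C(2n)^{2/3}d^{1/3}\le C\theta n$. So we can choose points $|\zeta_j|>1$ with
$$\sum_{j\in S}|\mathcal S(\zeta_j)g_j|^2\le C\theta n. \tag{10}$$
**Because the system is real, we may take $\operatorname{Im}\zeta_j\ge0$ for every $j$.**

We add $n$ further indices $j$. For these, $\zeta_j=\infty$ and $g_j$ runs through an orthonormal basis of $\{0\}\times\mathbb R^n$, so that $\mathcal S(\zeta_j)g_j=0$. There are now at most $3n$ indices. The numbers $\alpha_j=(\zeta_j-1)/(\zeta_j+1)$ all satisfy $\operatorname{Re}\alpha_j>0$ and $\operatorname{Im}\alpha_j\ge0$.

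*The associated states nearly span.* Let $\tilde K=\sqrt2(I+A)^{-1}K$. From $AA^T+KK^T=I$ we get $B+B^T=\tilde K\tilde K^T$. Define
$$v_j=(\alpha_jI+B)^{-1}\tilde Kg_j=\tfrac1{\sqrt2}\big(I+(I+A)(\zeta_jI-A)^{-1}\big)Kg_j .$$
By the definition of $\mathcal S$,
$$R_+^{-1/2}v_j=\Omega g_j-O\,\mathcal S(\zeta_j)g_j .$$
Here $\Omega=(2R_+)^{-1/2}[(F+I)R^{1/2},L]$ has orthonormal rows, and $O=(2R_+)^{-1/2}(I+A)\Gamma^{-1}$ is orthogonal by (5).

Let $Y$ be the matrix with columns $R_+^{-1/2}v_j$. The matrix with columns $\Omega g_j$ has at least $n-2d$ singular values that are at least $1/\sqrt2$. With (10), this gives
$$N(Y,1/2)\ge n-C\theta n. \tag{11}$$

*The form $\Psi_S$ is small on these states.* Put $b_j=\tilde K^Tv_j$. Then $|b_j|^2=2\operatorname{Re}v_j^*Bv_j\le2\operatorname{Re}b_j^*g_j$, so $|b_j|\le2$. We also have
$$v_i^TBv_j=b_i^Tg_j-\alpha_jv_i^Tv_j,\qquad v_i^TBv_j+v_j^TBv_i=b_i^Tb_j .$$
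Eliminating $v_i^Tv_j$ gives
$$(Y^T\Psi_SY)_{ij}=b_i^Tg_j-\frac{\alpha_j}{\alpha_i+\alpha_j}\,\Xi_{ij},\qquad\Xi_{ij}=b_i^Tg_j+g_i^Tb_j-b_i^Tb_j. \tag{12}$$
The matrices $(b_i^Tg_j)$ and $\Xi$ have nuclear norm at most $Cn$.

Let $\omega_j=e^{-\mathrm i\pi/4}\alpha_j$, so that $\operatorname{Re}\omega_j\ge|\omega_j|/\sqrt2$. The functions $\varphi_j(a,\tau)=\mathbf 1_{a<|\omega_j|}\,e^{-\omega_j\tau}$ have norm at most one in $L^2(\mathbb R_+^2)$. Define
$$\Xi'_{ij}=\Xi_{ij}\iint\varphi_i\varphi_j=\frac{\min(|\omega_i|,|\omega_j|)}{\omega_i+\omega_j}\,\Xi_{ij}.$$
The Cauchy–Schwarz inequality, applied to each rank-one term in the singular value decomposition of $\Xi$, gives $\|\Xi'\|_1\le\|\Xi\|_1$. Order the indices by increasing $|\omega_j|$. Then
$$\frac{\alpha_j}{\alpha_i+\alpha_j}\,\Xi_{ij}=\begin{cases}\dfrac{\omega_j}{|\omega_j|}\,\Xi'_{ij}&\text{if } j<i,\\[2mm]\Xi_{ij}-\dfrac{\omega_i}{|\omega_i|}\,\Xi'_{ij}&\text{if } j\ge i.\end{cases}$$
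Thus (12) has the form $J_1+\operatorname{triu}(J_2)$ with $\|J_1\|_1,\|J_2\|_1\le Cn$. Lemma 3.8 yields $N(Y^T\Psi_SY,1/\theta)\le C\theta n$.

By (11), there is a matrix $Z$ of spectral norm at most $2$ such that $I-YZ$ has rank at most $C\theta n$. So $\Psi_S$ differs from $Z^T(Y^T\Psi_SY)Z$ by a matrix of rank at most $C\theta n$. Hence $N(\Psi_S,4/\theta)\le C\theta n$. $\square$

## A Appendix: Proofs of the intermediate results

### A.1 Proof of Lemma 2.1

If $Q\succ0$ and $0\preceq D\preceq aQ$, simultaneous diagonalization gives
$$(Q-D)^{-1}-Q^{-1}\preceq\frac{Q^{-1}DQ^{-1}}{1-a}\quad(a<1),\qquad Q^{-1}-(Q+D)^{-1}\succeq\frac{Q^{-1}DQ^{-1}}{1+a}. \tag{13}$$
Let $D_j$ be the matrix of the form $\sum_tx_t^TM_jx_t$. For $j\in S$ we have $D_j\preceq(1-\delta_j)Q_S$, and also $\sum_{j\in S}D_j\preceq Q_S$. Hence $\sum_j\delta_j(Q_{S-j}^{-1}-Q_S^{-1})\preceq Q_S^{-1}$, and (3) gives
$$\sum_{j\in S}\delta_j(\Sigma_{S-j}-\Sigma_S)\preceq\Sigma_S.$$
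The first inequality of the lemma follows from $\log\det Y\le\operatorname{tr}(Y-I)$. The second is proved in the same way, with $M_S,M_j$ in place of $Q_S,D_j$.

For the third, the function $f(Q)=-\log\det(EQ^{-1}E^T)$ is concave and monotone [13, Chapter 3]. Moreover $Q_u\preceq Q_S+\sum_{j\notin S}u_jD_j$. So
$$f(Q_u)-f(Q_S)\le\sum_{j\notin S}u_j\operatorname{tr}\big[(EQ_S^{-1}E^T)^{-1}EQ_S^{-1}D_jQ_S^{-1}E^T\big].$$
Since $D_j\preceq\ell_jQ_S$, the second part of (13) and $\operatorname{tr}(I-Y)\le-\log\det Y$ bound each trace by $(1+\ell_j)(f(Q_{S+j})-f(Q_S))$. Let $h\to\infty$. $\square$

### A.2 Proof of Proposition 3.1

Let $\gamma=n/k\le1$ and $\chi(S)=\psi(S)-\log\det M_S$. Starting from $S=\mathcal U$, make the following moves as long as possible:

- delete a unit if this raises $\chi$ by at most $\gamma/2$;
- add a unit if this lowers $\chi$ by at least $\gamma$.

Each move lowers $\chi(S)+\frac34\gamma|S|$ by at least $\gamma/4$. Since $\chi(S)\ge\chi(\mathcal U)$, we stop after at most $3|\mathcal U|$ moves, at a set $S_0$.

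Lemma 2.1 gives $\sum_{j\in S_0}(1-\ell_j)(\chi(S_0-j)-\chi(S_0))\le2n$. By (4), $(|S_0|-n)\gamma/2\le2n$, that is, $|S_0|\le n+4k$.

For $j\notin S_0$ we have $\psi(S_0)-\psi(S_0+j)\le\gamma$ and $1+\ell_j\le\det M_{S_0+j}/\det M_{S_0}\le e$. The last inequality of Lemma 2.1 gives $\psi(S_0)-\psi(u)\le e\gamma k=en$. $\square$

### A.3 Proof of Proposition 3.2

Choose coordinates with $M_{S_0}=I$. We may assume $d_0:=|S_0|-n>r$. We delete units one at a time. With $d=|S|-n$, we maintain a number $\beta>0$ such that
$$M_S\succ\beta I,\qquad\beta\phi\le d/2,\qquad\text{where }\phi=\operatorname{tr}(M_S-\beta I)^{-1}.$$
Initially, $\beta=d_0/(16n)\le1/2$ will do.

Suppose $d\ge4$. Put $\beta'=\beta/(1+8/d)$ and $Y=(M_S-\beta'I)^{-1}$. Convexity in $\beta$ gives
$$\phi\ge\operatorname{tr}Y+\tfrac8d\beta'\operatorname{tr}Y^2. \tag{14}$$
Let $a_j=\lambda_{\max}(YM_j)$ and $b_j=\operatorname{tr}(YM_j)-a_j$. Then $\sum_{j\in S}(a_j+b_j)\le n+\beta'\operatorname{tr}Y\le n+d/2$. Therefore
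$$Z:=\sum_{j\in S}(1-a_j)_+\ge d/2+\sum_{j\in S}b_j .$$

Delete unit $j$ with probability $(1-a_j)_+/Z$. This ensures $M_{S-j}\succ\beta'I$. By (13), the expected increase of $\operatorname{tr}(M_S-\beta'I)^{-1}$ is at most
$$\operatorname{tr}(YM_SY)/Z\le\tfrac2d\big(\operatorname{tr}Y+\beta'\operatorname{tr}Y^2\big).$$
Since $M_S^{-1}\preceq Y$, the decrease of $\log\det M_S$ is at most $-\log(1-a_j)+b_j/(1-a_j)$. By Jensen's inequality, its expectation is at most
$$\log(|S|/Z)+1\le\log(18n/d)+1.$$

Both changes are nonnegative, so some $j$ achieves at most twice both bounds. Delete it. By (14), the new trace satisfies $\phi'\le(1+4/d)\phi$. Thus
$$\beta'\phi'\le\frac{d+4}{d+8}\cdot\frac d2\le\frac{d-1}2,$$
and the invariant is preserved.

When $d$ reaches $r$, we have $\beta\ge\frac{d_0}{16n}(r/d_0)^8\ge(r/(16n))^8$. The total decrease of $\log\det M_S$ is at most $2\sum_{d\le8n}(1+\log(18n/d))\le Cn$. $\square$

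### A.4 Proof of Proposition 3.3

Primes refer to $S'$. Thus $R\preceq R'$, $P\preceq P'$ and $\mathcal Q\preceq\mathcal Q'$.

If $0\prec Y\preceq Y'$ and $E$ has full row rank, interlacing gives $\det(EY'E^T)/\det(EYE^T)\le\det Y'/\det Y$. This fact and the identity $\det\Sigma_S=\det P\det R/\det(P+R)$ yield
$$\frac{\det R'_\pm}{\det R_\pm}\le\frac{\det R'}{\det R},\qquad\frac{\det P'}{\det P}\le e^\Delta\le\frac{\det P'}{\det P}\cdot\frac{\det R'}{\det R}. \tag{15}$$

Choose coordinates with $P'=I$ and $P=\Lambda\preceq I$ diagonal. Put $\Gamma=R_+'^{-1/2}$ and $\tilde\Psi=\Gamma^{-1}\Lambda^{-1}B'\Gamma^{-1}$. Then
$$\tilde\Psi=\Omega_1\Psi\Omega_2,\qquad\Omega_1=R_+'^{1/2}R_+^{-1/2},\qquad\Omega_2=(BR_+^{1/2})^{-1}B'R_+'^{1/2}.$$
Since $R_\pm\preceq R'_\pm$, all singular values of $\Omega_1$ and $\Omega_2$ are at least one. Hence $N(\Psi,\cdot)\le N(\tilde\Psi,\cdot)$. By (15), $|\det\Omega_1\Omega_2|\le\det R'/\det R$.

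*A triangular factorization.* Let $D=I$ or $D=I-\Lambda$. In both cases $\mathcal Q'-\mathcal J(I-D)\succeq0$, because $\mathcal Q'\succeq0$ and $\mathcal Q'\succeq\mathcal Q\succeq\mathcal J(\Lambda)$. Evaluate this form at $(y,\,B'^Ty-\Gamma^2Dy)$ using (5). The result is
$$|\Gamma Dy|^2\le2\,y^TB'Dy\qquad(y\in\mathbb R^n). \tag{16}$$
For $D=I$ this says $\Psi'+\Psi'^T\succeq I$. The same argument, applied to $S$, gives $\Psi+\Psi^T\succeq I$.

In particular, the leading principal minors of $B'$ are positive. Gaussian elimination gives upper triangular matrices $V,W$ with the same positive diagonal and $W^TB'V=I$. For any diagonal $D$, the matrices
$$W^TB'DW=V^{-1}DW,\qquad V^TB'^TV=W^{-1}V \tag{17}$$
are upper triangular, with diagonals $D$ and $I$ respectively.

Put $Z_1=\Gamma V$ and $Z_2=\Gamma W$. By (16) and (17), their columns have squared norm at most $2$. The $j$th column of $\Gamma(I-\Lambda)W$ has squared norm at most $2(1-\Lambda_{jj})$.

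*Proof of (i).* Since $B'^{-1}=VW^T$, we have $\Psi'^{-1}=Z_1Z_2^T$ and $\Psi'^{-1}-\tilde\Psi^{-1}=Z_1(\Gamma(I-\Lambda)W)^T$. By (15),
$$\|\Psi'^{-1}-\tilde\Psi^{-1}\|_1\le2\sum_j\sqrt{1-\Lambda_{jj}}\le2\sqrt{n\log\det\Lambda^{-1}}\le2\sqrt{n\Delta}.$$
This difference therefore has at most $4\lambda\sqrt{n\Delta}$ singular values above $1/(2\lambda)$. The matrix $\Psi'^{-1}$ has $n-N(\Psi',\lambda)$ singular values that are at least $1/\lambda$. So $\tilde\Psi^{-1}$ has at least $n-N(\Psi',\lambda)-4\lambda\sqrt{n\Delta}$ singular values that are at least $1/(2\lambda)$. This proves (i).

*A third accretive matrix.* Assume now $R'\preceq\kappa R$, so that $\mathcal Q'\preceq\kappa\mathcal Q$. Write (5) as $\mathcal Q=\mathcal J+UU^T$, with $\mathcal J=\mathcal J(\Lambda)$ and $U=\binom{-B}{I}R_+^{1/2}$. Then
$$\mathcal Q\mathcal J^{-1}\mathcal Q=\mathcal Q+U(I-\Psi-\Psi^T)U^T\preceq\mathcal Q ,$$
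and so $\mathcal Q^{1/2}\mathcal J^{-1}\mathcal Q^{1/2}\preceq I$. We can write $\mathcal Q'^{1/2}=\sqrt\kappa\,\mathcal Q^{1/2}\Theta$ with a contraction $\Theta$. It follows that $\mathcal Q'\mathcal J^{-1}\mathcal Q'\preceq\kappa\mathcal Q'$.

Evaluate this inequality at $(y,B'^Ty)$, which $\mathcal Q'$ maps to $(B'^Ty,y)$. We find that $B'(\kappa I-\Lambda^{-1})$ is accretive. Now consider
$$G:=W^{-1}\Lambda^{-1}W=(W^{-1}V)\Big(\kappa V^{-1}W-V^{-1}(\kappa I-\Lambda^{-1})W\Big).$$
By (17), the three matrices on the right are upper triangular and accretive, with traces at most $n$, $\kappa n$ and $\kappa n$. Lemma 3.8 gives
$$N(G,2\kappa\mu^2)\le9n/\mu\quad(\mu>0),\qquad\text{hence}\qquad\sigma_j(G)\le162\,\kappa\,(n/j)^2. \tag{18}$$
Since $W^{-T}=B'V$ and $\Psi'^{-1}=Z_1Z_2^T$, we also have
$$G^T=Z_2^T\tilde\Psi Z_1,\qquad\tilde\Psi=\Psi'Z_1G^TZ_2^T\Psi'. \tag{19}$$

*Proof of (ii).* Count the singular values of the five factors in the second identity of (19), using $N(Z_i,\lambda)\le2n/\lambda^2$. This gives
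$$N(\tilde\Psi,2\kappa\lambda^6)\le2N(\Psi',\lambda)+4n/\lambda^2+9n/\lambda.$$

*Proof of (iii).* By (18), $\prod_{j\le p}\sigma_j(G)\le\kappa^p(162e^2)^n$.

Let $\Psi_p$ be obtained from $\Psi$ by setting its $p$ largest singular values to zero. The first identity of (19) gives $\sigma_{p+j}(G)\le\sigma_j(Z_2^T\Omega_1\Psi_p\Omega_2Z_1)$. Any product of singular values of $Z_i$ is at most $\exp(\|Z_i\|_F^2/2)\le e^n$. Horn's inequality for products of singular values [10, Theorem 3.3.4] therefore yields
$$\prod_{j>p}\sigma_j(G)\le e^{2n}\,\frac{\det R'}{\det R}\prod_{j>p}\sigma_j(\Psi).$$
Since $\det G=\det P'/\det P$, the claim follows from (15). $\square$

### A.5 Proof of Proposition 3.7

(a) For $F=L=I$, a design is detectable exactly when all $n$ weights are positive.

For (b) and (c), let $w^\circ=(\frac{n+1}2,\frac12,\dots,\frac12)$, which has total weight $n$.

(b) By the example in (a), a rule that ignores $(F,L)$ must round $w^\circ$ to $\mathbf 1=(1,\dots,1)$. Now let $F$ be $\beta$ times the lower shift matrix, and let $L=\operatorname{diag}(1,0,\dots,0)$. The solution of (2) is diagonal, with
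$$X_{11}=1+w_1,\qquad X_{i+1,i+1}=X_{ii}/\beta^2+w_{i+1}.$$
As $\beta\to0$, the efficiency of $\mathbf 1$ relative to $w^\circ$ tends to $2/(1+w_1^\circ)=4/(n+3)$.

(c) Keep this $L$, and let
$$F=\begin{pmatrix}0&0\\\beta\mathbf 1&D\end{pmatrix},$$
where $\beta>0$ and $D$ is diagonal with distinct entries of modulus one. The pair $(F,L)$ is controllable. A design is detectable exactly when $W=\operatorname{diag}(w_2,\dots,w_n)\succ0$. With $a=1/(1+w_1)$, we then have $M_\infty(w)^{-1}=a\oplus\beta Y$, where
$$Y^{-1}=\tilde Y^{-1}+\beta W,\qquad\tilde Y=DYD^*+\beta a\,\mathbf 1\mathbf 1^*.$$

Replacing $\mathbf 1\mathbf 1^*$ by $nI$ increases $Y$ and decouples the equation. This gives $Y\preceq\sqrt{an}\,W^{-1/2}$, so $Y$ stays bounded as $\beta\to0$.

Since $\tilde Y-Y=\beta YW\tilde Y$, every limit point of $Y$ commutes with $D$ and is therefore diagonal. The diagonal entries of the same identity read $(YW\tilde Y)_{jj}=a$. Hence $Y\to\sqrt a\,W^{-1/2}$, and
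$$\beta^{n-1}\det M_\infty(w)\longrightarrow(1+w_1)^{(n+1)/2}\prod_{i\ge2}w_i^{1/2}.$$

There are finitely many detectable exact designs of size at most $n$, and for each of them this limit is at most $2^{(n+1)/2}$. Their limiting efficiencies relative to $w^\circ$ are thus at most
$$\left[\Big(\frac4{n+3}\Big)^{(n+1)/2}2^{(n-1)/2}\right]^{1/n}<\sqrt{8/n}.$$
Any sufficiently small $\beta$ gives the required system. $\square$
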